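\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newenvironment{theorem}[1]{\par\medskip{\bf #1}\em}{\par\medskip}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\square$\medskip\par}

\begin{document}

\title{An Inequality for Weighted Sums and Differences of I.I.D. Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that integrable i.i.d.\ real random variables $X,Y$ satisfy
$$
 \E|aX-bY|\le \sqrt{8/7}\ \E|aX+bY|
$$
for all $a,b>0$. The constant is sharp, and we compute the optimal one for each
pair of weights. With $n$ weighted summands and arbitrary signs, the best
constant tends to $3$, the gap being of exact order $n^{-1/5}$. For absolute
moments of each order $\alpha>0$, we also find all the coefficients for which
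the inequality always holds with constant~$1$.
\end{abstract}

\section{Introduction}

Take two independent copies $X,Y$ of a real random variable having a finite
moment of order $\alpha\in(0,2]$. Lifshits and Tyurin \cite{LT} showed that
\begin{equation}\label{e1}
  \E|X-Y|^\alpha\le \E|X+Y|^\alpha
\end{equation}
by writing the gap between the two sides as the variance of an integral of
bifractional Brownian motion. The inequality goes back to Buja, Logan, Reeds and
Shepp \cite{BLRS}, and it was extended to negative definite functions in
\cite{LST}.

What remains of (\ref{e1}) if the summands get different weights $a,b>0$? The
variance then becomes a covariance of two such integrals, and its sign is no
longer determined. For instance, if $X$ takes the values $1$ and $-4$ with
probabilities $2/3$ and $1/3$, then
\[
  \E|4X-Y|=\frac{74}{9}>\frac{70}{9}=\E|4X+Y|.
\]
So we ask for the least $K$ such that
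\begin{equation}\label{e2}
  \E|aX-bY|\le K\,\E|aX+bY|
\end{equation}
for all integrable i.i.d.\ $X,Y$. The closest work we know of is by Li and
Madiman \cite{LM}, who compare small ball probabilities and moments of $aX+bY$
with those of the unweighted difference $X-Y$. The constant in (\ref{e2}) does
not appear to have been studied.

We find it in Section 2. It never exceeds $\sqrt{8/7}=1.069\dots$, and it is
attained by a law with two or three atoms, depending on $a/b$. Section 3 deals
with longer sums and other moments.

\section{Main result}

For $0\le c<1$ put
\[
 K(c)=\begin{cases}
   \dfrac{c+\sqrt{16-7c^2}}{4}, & 0\le c< 1/\sqrt2,\\[12pt]
   \dfrac{1+c\sqrt{1-c^2}}{c+\sqrt{1-c^2}}, & 1/\sqrt2\le c<1.
 \end{cases}
\]

\begin{theorem}{Theorem 1.}
Let $a,b>0$ and $c=|a-b|/(a+b)$. All integrable i.i.d.\ real random variables
$X,Y$ satisfy
\[
  \E|aX-bY|\le K(c)\,\E|aX+bY|,
\]
and equality holds for a non-degenerate law with at most three atoms. The
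largest value of $K(c)$ is $\sqrt{8/7}$, attained at $c=\sqrt{2/7}$.
\end{theorem}

\begin{proof}
We begin with the last claim. For $c<1/\sqrt2$ the number $K=K(c)$ is the larger
root of
\begin{equation}\label{root}
  2(K^2-1)=c(K-c).
\end{equation}
This root exceeds $1$ if $c>0$. Since $c(K-c)\le K^2/4$, we have $K^2\le 8/7$,
with equality at $c=\sqrt{2/7}$. For $c\ge1/\sqrt2$ we have $K(c)=(y+1/y)/2$,
where $y=c+\sqrt{1-c^2}\in(1,\sqrt2\,]$. Hence $1<K(c)\le\sqrt{9/8}$ in this
range.

The case $c=0$ of the inequality is (\ref{e1}) with $\alpha=1$, and symmetric
laws give equality. By symmetry and scaling, we may now assume that $a+b=1$ and
$c=a-b\in(0,1)$. Define $T>0$ by $a/b=e^{2T}$, and write $s=\sinh T$,
$h=\cosh T$. Then
\[
   c=s/h,\qquad 1-c^2=h^{-2}.
\]
By approximation in $L^1$, it suffices to treat laws with finitely many atoms.
For such a law, other than $\delta_0$, we call $\E|aX-bY|/\E|aX+bY|$ its
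\emph{ratio}. A \emph{block} is a set of the form
\[
  E_\ell=\{(-a/b)^j:\ 0\le j<\ell\}.
\]

\emph{Step 1. If a law with at most $N$ atoms has ratio $r>1$, then some law
whose support is exactly a block $E_\ell$, $\ell\le N$, has ratio at least $r$.}

Keep the masses $p_i>0$ of the atoms fixed and let their positions $x=(x_i)$
vary. The denominator
\[
   D(x)=\sum_{i,j}p_ip_j|ax_i+bx_j|
\]
is a norm, thanks to the terms with $i=j$. The numerator is convex and
positively homogeneous in $x$. Thus the ratio is maximal at an extreme point $x$
of the unit ball of $D$.

Consider the graph on the non-zero values of the coordinates of $x$ in which $y$
and $z$ are joined when $ay+bz=0$ or $az+by=0$. Each component is a multiple of
a block. Suppose that there are at least two components. Let $x(\eta)$ be
obtained by multiplying the coordinates with values in one of them by $1+\eta$.
Every term of $D$ that vanishes at $x$ also vanishes at $x(\eta)$. Hence
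$D(x(\eta))=1+\lambda\eta$ for some $\lambda$ and all small $\eta$. But then $x$
is a convex combination of the two unit vectors $x(\pm\eta)/(1\pm\lambda\eta)$,
both different from $x$, which is impossible.

So, after multiplying by a non-zero constant, the support is a block, possibly
together with $0$. An atom at $0$ contributes equal amounts to the numerator and
the denominator. As the ratio exceeds $1$, conditioning on $X\ne0$ does not
decrease it.
\medskip

\emph{Step 2. The inequality on a block.}

Since $|y|+|z|=\max(|y+z|,|y-z|)$, exchanging $X$ and $Y$ gives
\begin{align*}
  2\,\E|aX+bY|&=\E\max\big(|X+Y|,\ c|X-Y|\big),\\
  2\,\E|aX-bY|&=\E\max\big(|X-Y|,\ c|X+Y|\big).
\end{align*}
Let $X$ take the value $x_j=(-1)^je^{2jT}$ with probability $p_j$, and put
$v_j=p_je^{jT}$. With $d=|i-j|$,
\[
 |x_i|+|x_j|=2e^{(i+j)T}\cosh dT,\qquad
 \big||x_i|-|x_j|\big|=2e^{(i+j)T}\sinh dT .
\]
Also $\sinh dT\ge c\cosh dT$ for $d\ge1$. Therefore, for any real $K$,
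\[
  K\,\E|aX+bY|-\E|aX-bY|=Q_K(v):=\sum_{i,j}k_{|i-j|}\,v_iv_j,
\]
where
\[
 k_0=K-c,\qquad
 k_d=\begin{cases} K\sinh dT-\cosh dT, & d \text{ odd},\\
                   K\cosh dT-\sinh dT, & d\ge2 \text{ even}.\end{cases}
\]

\emph{Step 3. Four atoms are enough.}

Suppose that some finitely supported law has ratio greater than $K(c)$. By
Step 1, the maximal ratio $K$ of the laws on some $E_N$ is also greater than
$K(c)$; this maximum exists by compactness. By Step 1 again, it is attained by a
law whose support is exactly $E_\ell$ for some $\ell\le N$. The form $Q_K$ is
non-negative on $[0,\infty)^\ell$ and vanishes at an interior point. That point
is a local minimum, so $Q_K$ is positive semidefinite on $\R^\ell$.

If $\ell\ge5$, take $w=(1,2h,0,-2h,-1,0,\dots,0)$. Then
\[
  \tfrac12 Q_K(w)=(k_0-k_4)+4h^2(k_0-k_2)+4h(k_1-k_3).
\]
Each of the three differences is decreasing in $K$, and $K>1$. At $K=1$ we have
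$k_0=1-c$ and $k_d=(-u)^d$ for $d\ge1$, where $u=e^{-T}$. Using $1-u^2=2su$ and
$1+u^2=2hu$, we obtain
\begin{align*}
  \tfrac12 Q_K(w)&\le(1-u^2)(1+u^2+4h^2-4hu)-c(1+4h^2)\\
  &=4shu(2h-u)-c-4sh=-c<0.
\end{align*}
This contradiction shows that $\ell\le4$. So the inequality of the theorem will
follow once we check that $Q_{K(c)}\ge0$ on $[0,\infty)^4$.
\medskip

\emph{Step 4. Laws on $E_4$.}

From now on $K=K(c)$, so that $k_0>0$. The addition formulas give
\begin{equation}\label{rec}
  k_1=-h(1-Kc),\qquad k_2=K+2sk_1,\qquad k_3=k_1+2sk_2 .
\end{equation}
Since $sh=ch^2$ and $(K-c)^2-(1-Kc)^2=(K^2-1)(1-c^2)$, it follows that
\begin{align}
  k_2-k_0&=ch^2\big(2ck_0-(1-c^2)\big),\label{i1}\\
  k_0(k_0+k_2)-2k_1^2&=2(K^2-1)-ck_0.\label{i2}
\end{align}

First let $c\ge1/\sqrt2$, and put $\sigma=\sqrt{1-c^2}\le c$. Then
\[
  k_0=\frac{\sigma^2}{c+\sigma},\qquad 1-Kc=\frac{\sigma^3}{c+\sigma},
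\]
so $k_1=-k_0$. By (\ref{i1}) we have $k_2\ge k_0$, and then $k_3\ge-k_0$ by
(\ref{rec}). For $v\in[0,\infty)^4$ this yields
\[
   Q_K(v)\ge k_0(v_0-v_1+v_2-v_3)^2\ge0 .
\]
Moreover, $Q_K(1,1,0,0)=0$, which gives an extremal law with two atoms.

Now let $0<c<1/\sqrt2$, and put $\beta=-k_1/k_0$. By (\ref{root}) and
(\ref{i2}),
\begin{equation}\label{k2}
   k_2=(2\beta^2-1)k_0 .
\end{equation}
Equation (\ref{root}) can be rewritten in each of the forms
\begin{equation}\label{forms}
   1-Kc-k_0^2=K^2-1,\qquad k_0^2+\tfrac32ck_0=1-c^2 .
\end{equation}
The first shows that $\beta>0$. As $1-c^2>c^2$, the second shows that $k_0>c/2$,
and hence that $1-c^2>2ck_0$. Thus $k_2<k_0$ by (\ref{i1}), and $\beta<1$ by
(\ref{k2}).

Choose $\gamma$ with $\cos\gamma=-\beta$. Then $k_d=k_0\cos d\gamma$ for
$d=0,1,2$, while $k_0\cos3\gamma=-2\beta k_2-k_1$. By (\ref{rec}),
\[
   k_1+\beta k_2=-\beta k_0+\beta(K-2s\beta k_0)=\beta c-2s\beta^2k_0 .
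\]
Combining this with (\ref{rec}), (\ref{k2}) and (\ref{forms}), we get
\[
  \frac{k_3-k_0\cos3\gamma}{2}=k_1+\beta k_2+sk_2=\beta c-sk_0
  =\frac{s(K^2-1)}{k_0}>0 .
\]
Consequently, for $v\in[0,\infty)^4$,
\[
   Q_K(v)\ge k_0\,\Big|\sum_{j=0}^3v_je^{ij\gamma}\Big|^2\ge0 .
\]
Finally, $Q_K(1,2\beta,1,0)=k_0|1+2\beta e^{i\gamma}+e^{2i\gamma}|^2=0$, which
gives an extremal law with three atoms.
\end{proof}

The Euclidean norm is a constant multiple of the average of
$|\langle\cdot,e\rangle|$ over unit vectors $e$. So Theorem 1 holds, with the
same constants, for i.i.d.\ vectors in a Euclidean space.

\section{Longer sums and counterexamples}

Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$, and let
$a=(a_1,\dots,a_n)\in\R^n$. The analogue of (\ref{e1}) is
\begin{equation}\label{e3}
  \E\Big|\sum_{i=1}^na_iX_i\Big|^\alpha\le
  \E\Big|\sum_{i=1}^n|a_i|X_i\Big|^\alpha .
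\end{equation}
The two sums are $U-V$ and $U+V$, where
\[
  U=\sum_{a_i>0}a_iX_i,\qquad V=\sum_{a_i<0}|a_i|X_i
\]
are independent. Call $a$ \emph{one-signed} if all $a_i\ge0$ or all $a_i\le0$,
and \emph{balanced} if $-a$ is a permutation of $a$. In the first case
(\ref{e3}) is an equality. In the second, $U$ and $V$ have the same law, so
(\ref{e3}) follows from (\ref{e1}) when $\alpha\le2$. For coefficients $\pm1$
this was observed in \cite[Remark 2.2]{LST}. Unless $\alpha=2$, there are no
other cases.

\begin{theorem}{Theorem 2.}
Let $0<\alpha<\infty$. The vectors $a$ for which $(\ref{e3})$ holds for every
$X$ with $\E|X|^\alpha<\infty$ are exactly the following:
\begin{itemize}
\item the one-signed and the balanced vectors, if $\alpha<2$;
\item all vectors, if $\alpha=2$;
\item the one-signed vectors, if $\alpha>2$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\alpha=2$ use the identity
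\[
 \E\Big(\sum a_iX_i\Big)^2=\mathrm{Var}(X)\sum a_i^2+(\E X)^2\Big(\sum a_i\Big)^2 .
\]
For the other exponents we only need counterexamples. We may assume that all
$a_i\ne0$ and that both signs occur.

For $\alpha>2$ we adapt the two-point example of \cite{LT}. Let $X=1-M$ with
probability $\kappa/M$, and $X=1$ otherwise. Put $\sigma=\sum a_i$ and
$\tau=\sum|a_i|>|\sigma|$. We split the left side of (\ref{e3}) minus the right
side according to the number of $X_i$ equal to $1-M$, and let $M\to\infty$. The
event that there is none contributes $O(1)$. The event that there is exactly one
contributes
\[
  \kappa M^{\alpha-2}\Big(\alpha\sum_i|a_i|^{\alpha-1}(\tau-\sigma\sgn a_i)+o(1)\Big).
\]
The remaining event contributes at least $-n^2\tau^\alpha\kappa^2M^{\alpha-2}$.
For a small fixed $\kappa>0$ and large $M$ the total is positive, so (\ref{e3})
is violated.

Now let $\alpha<2$ and suppose that $a$ is not balanced. We prescribe the phases
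of a characteristic function by an averaging argument. This idea is taken from
Fox, Pham and Zhao \cite{FPZ}, who used it to show that the same pairing of
coefficients characterizes Sidorenko linear equations over finite fields.

Let $b_1<\dots<b_r$ be the distinct values of $|a_i|$, and let $m_j^\pm$ be the
number of indices $i$ with $a_i=\pm b_j$. The integer vectors $m^+$ and $m^-$
are non-zero and distinct. Hence the trigonometric polynomial
\begin{align*}
  H(\theta)&=\cos\langle m^+-m^-,\theta\rangle-\cos\langle m^++m^-,\theta\rangle\\
  &=2\sin\langle m^+,\theta\rangle\,\sin\langle m^-,\theta\rangle
\end{align*}
has mean zero on $[0,2\pi]^r$ and is not identically zero. Fix $\theta$ with
$H(\theta)<0$.

Let $f_0$ be the convolution of the probability densities proportional to
$x^{-4}\sin^4(x/4)$ and to $(1+x^2)^{-2}$. It has a finite second moment and is
bounded below by a positive multiple of $(1+|x|)^{-4}$. Its characteristic
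function $\varphi_0$ is real and vanishes outside $[-1,1]$.

Choose $I=[t_0,t_1]$ with $t_1>t_0>b_r/b_1^2$ so that the intervals $b_jI$ are
disjoint. Take a smooth function $g\ge0$ supported in $I$, not identically zero,
and set
\[
  \psi(t)=\sum_{j=1}^re^{i\theta_j}g(t/b_j),\qquad
  \psi(-t)=\overline{\psi(t)},\qquad t\ge0 .
\]
The inverse Fourier transform of $\psi$ is real, rapidly decreasing and has
integral zero. So, for small $\eps>0$, the function $\varphi=\varphi_0+\eps\psi$
is the characteristic function of some $X$ with $\E X^2<\infty$.

For $t>0$ consider
\[
  \Delta(t)=\re\prod_i\varphi(a_it)-\re\prod_i\varphi(|a_i|t).
\]
If $t\le1/b_1$, then all $b_jt<b_1t_0$, so all the factors are real and
$\Delta(t)=0$. If $1/b_1<t<t_0$, then $\varphi(b_1t)=0$, and if $t>t_1$, then
$\varphi(b_rt)=0$. In both cases $\Delta(t)=0$ again. For $t\in I$ we have
$\varphi(b_jt)=\eps e^{i\theta_j}g(t)$, so $\Delta(t)=\eps^ng(t)^nH(\theta)$.
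Since $|x|^\alpha=c_\alpha\int_0^\infty(1-\cos tx)\,t^{-1-\alpha}dt$ with
$c_\alpha>0$, we conclude that
\[
  \E|U+V|^\alpha-\E|U-V|^\alpha
  =c_\alpha\eps^nH(\theta)\int_I\frac{g(t)^n}{t^{1+\alpha}}\,dt<0 .
\]
\end{proof}

How badly can (\ref{e3}) fail? Let $C_n(\alpha)$ be the least factor on its
right side that makes it true for all $a\in\R^n$ and all $X$ with
$\E|X|^\alpha<\infty$. Theorem 1 says that $C_2(1)=\sqrt{8/7}$. For large $n$
the answer is governed by the reflection of a random variable about its mean.
Put
\[
  R_\alpha=\sup_W\frac{\E|W-2\,\E W|^\alpha}{\E|W|^\alpha},
\]
the supremum being over non-zero $W\in L^{\max(\alpha,1)}$. (For the analogous
constant with $W-\E W$ in the numerator, see Pinelis \cite{Pin}.) Clearly
$R_2=1$, and $R_\alpha\le3^\alpha$ for $\alpha\ge1$. Indicators of events of
small probability show that $R_1=3$ and that $R_\alpha=\infty$ for $\alpha<1$.

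\begin{theorem}{Theorem 3.}
For every $0<\alpha<\infty$ we have $\sup_nC_n(\alpha)=R_\alpha$. For
$\alpha=1$ there is an absolute constant $\kappa>0$ such that
\[
  \kappa\,n^{-1/5}\le 3-C_n(1)\le12\,(n-1)^{-1/5},\qquad n\ge2 .
\]
\end{theorem}

\begin{proof}
Write $\mu=\E X$, $A=\sum_{a_i>0}a_i$ and $B=\sum_{a_i<0}|a_i|$. The means
$u=\E U=A\mu$ and $v=\E V=B\mu$ have the same sign. Thus $|u-v|\le|m|$, where
$m=u+v$.
\medskip

\emph{The supremum.} Let $\alpha\ge1$ and $S=U+V$. By convexity,
\[
  \E|U-V|^\alpha\le\max_\pm\,\E\big|(U-u)-(V-v)\pm m\big|^\alpha .
\]
Up to sign, the two variables on the right are $S-2\,\E(S\,|\,U)$ and
$S-2\,\E(S\,|\,V)$. Applying the definition of $R_\alpha$ conditionally on $U$
or on $V$, we get $C_n(\alpha)\le R_\alpha$. For $\alpha<1$ this bound is
trivial.

Conversely, let $W\in L^{\max(\alpha,1)}$ and $B>0$. Take
\begin{equation}\label{ex}
  X=W-\E W+\frac{\E W}{B},\qquad
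  a=\Big(1,-\frac{B}{n-1},\dots,-\frac{B}{n-1}\Big).
\end{equation}
As $n\to\infty$, the law of large numbers gives $V\to\E W$ in
$L^{\max(\alpha,1)}$. If we then let $B\to\infty$, the moments $\E|U+V|^\alpha$
and $\E|U-V|^\alpha$ tend to $\E|W|^\alpha$ and $\E|W-2\,\E W|^\alpha$. Hence
$\sup_nC_n(\alpha)\ge R_\alpha$.
\medskip

\emph{The upper bound for $3-C_n(1)$.} Let $p=(n-1)^{-1/5}$; we may assume that
$p\le1/2$. Use (\ref{ex}) with $B=1/p$, where $W=1/p$ with probability $p$ and
$W=0$ otherwise. Then $\E V=1$ and $\mathrm{Var}(V)\le B^2/((n-1)p)=p^2$. Since
$\E|W-2|=3-4p$, we have $\E|U-V|\ge3-6p$, while $\E|U+V|\le1+2p$. Therefore
\[
  C_n(1)\ge\frac{3-6p}{1+2p}\ge3-12p .
\]

\emph{The lower bound for $3-C_n(1)$.} We show that every nearly extremal
example resembles the preceding one. Changing the signs of $X$ and $a$ if
necessary, we may assume that $\mu\ge0$ and $0<A\le B$. Normalize so that
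\[
   \E|U+V|=1,\qquad \E|U-V|=3-\eps .
\]
It suffices to bound $\eps$ from below when $\eps\le1/6$.

Put $W=U+v$, so that $\E W=m$. By Jensen's inequality, each of $\E|W|$,
$\E|V+u|$ and $m$ is at most $1$. Also
\begin{equation}\label{split}
   U-V=W-(V+u)-(v-u).
\end{equation}
(A similar splitting gives the constant $3$ in a barycentric inequality of Naor
and Oleszkiewicz \cite[Theorem 1.1]{NO}.) It follows that
$1-\eps\le v-u\le m\le1$. In particular $\mu>0$, $0<u\le\eps/2$ and $v\ge1/2$,
so
\begin{equation}\label{AB}
   A/B=u/v\le\eps .
\end{equation}
From (\ref{split}) we also get $\E|W-1|\ge2-2\eps$. Since
$|W-1|=|W|+1-2\min(W_+,1)$, this means that
\begin{equation}\label{rare}
   \E\min(W_+,1)\le\eps .
\end{equation}

By (\ref{rare}), $\P(W\le2\eps)\ge1/2$. The two terms of $U+V=W+(V-v)$ are
independent, and so
\[
  \frac\eps2\ge\frac{1-m}2=\E(U+V)_-\ge\frac12\,\E(V-v+2\eps)_-
  \ge\frac12\,\E(V-v)_--\eps .
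\]
Thus $\E|V-v|=2\,\E(V-v)_-\le6\eps$.

Let $\delta=\E|n^{-1}\sum_{i=1}^n(X_i-\mu)|$. Averaging $V-v$ over the cyclic
shifts of $X_1,\dots,X_n$ gives $B\delta\le\E|V-v|\le6\eps$. Let
$W_1,\dots,W_n$ be independent copies of $W$. Since $W-m=U-u$, the average of
the $W_j-m$ is a combination of copies of $n^{-1}\sum(X_i-\mu)$ with positive
weights of total $A$. By (\ref{AB}),
\begin{equation}\label{up}
  \E\Big|\frac1n\sum_{j=1}^n(W_j-m)\Big|\le A\delta\le6\eps^2 .
\end{equation}

On the other hand, (\ref{rare}) gives $\P(W>2)\le\eps$ and
\[
  \E\,W\mathbf 1_{\{W>2\}}\ge m-2\eps\ge1/2 .
\]
Let $N_j$ be the number of indices $i\ne j$ with $W_i>2$. If $W_j>2$, then
$W_j-m\ge W_j/2$, and exactly $1+N_j$ of the $W_i$ exceed $2$. By the
Cauchy--Schwarz inequality,
\[
  \Big(\sum_j(W_j-m)^2\Big)^{1/2}\ge
  \frac12\sum_j\frac{W_j\mathbf 1_{\{W_j>2\}}}{\sqrt{1+N_j}} .
\]
Here $N_j$ is independent of $W_j$ and $\E N_j\le n\eps$. By Jensen's
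inequality, the expectation of the right side is at least
$n/(4\sqrt{1+n\eps}\,)$.

The Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT} states that
$\E|\sum\xi_j|\ge\kappa_0\,\E(\sum\xi_j^2)^{1/2}$ for independent integrable
centered $\xi_j$, with an absolute constant $\kappa_0>0$. Together with
(\ref{up}) it gives
\[
   6\eps^2\ge\frac{\kappa_0}{4\sqrt{1+n\eps}},\qquad\text{that is,}\qquad
   \eps^4+n\eps^5\ge\Big(\frac{\kappa_0}{24}\Big)^2 .
\]
Hence $\eps\ge\kappa\,n^{-1/5}$ for an absolute $\kappa>0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BLRS} A. Buja, B. F. Logan, J. A. Reeds, L. A. Shepp,
Inequalities and positive-definite functions arising from a problem in
multidimensional scaling. \emph{Ann. Statist.} 22 (1994), 406--438.

\bibitem{CT} Y. S. Chow, H. Teicher,
\emph{Probability Theory: Independence, Interchangeability, Martingales},
3rd ed. Springer, 1997.

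\bibitem{FPZ} J. Fox, H. T. Pham, Y. Zhao,
Common and Sidorenko linear equations. \emph{Q. J. Math.} 72 (2021), 1223--1234.

\bibitem{LM} J. Li, M. Madiman,
A combinatorial approach to small ball inequalities for sums and differences.
arXiv:1601.03927.

\bibitem{LST} M. Lifshits, R. L. Schilling, I. Tyurin,
A probabilistic inequality related to negative definite functions.
arXiv:1205.1284.

\bibitem{LT} M. Lifshits, I. Tyurin,
An inequality related to bifractional Brownian motion. arXiv:1105.4214.

\bibitem{NO} A. Naor, K. Oleszkiewicz,
Moments of the distance between independent random vectors. arXiv:1905.01274.

\bibitem{Pin} I. Pinelis,
Optimal re-centering bounds, with applications to Rosenthal-type concentration
of measure inequalities. arXiv:1111.2622.

\end{thebibliography}

\end{document}
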